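# How Many Policies Does Constrained Meta Reinforcement Learning Need? One Constraint Is Free, Two Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained meta reinforcement learning (RL), an agent trains a library of policies in simulation and mixes them at test time in order to stay safe. The existing guarantee stores one policy for each element of an $\varepsilon$-cover of the tasks, which is of order $\varepsilon^{-d}$ for a $d$-parameter family. We ask how small the library can be when values depend smoothly on the task. With one constraint and a task distribution of bounded density, the answer is $\tilde\Theta(\varepsilon^{-d/2})$, the same as with no constraint. Solving that many random training tasks suffices, and leads to safe adaptation with the optimal test-time sample complexity $\tilde\Theta(\varepsilon^{-d/2-2})$. With two constraints this law fails: a line segment of one-state tasks can require $\varepsilon^{-0.52}$ policies. For $m\ge2$ constraints the exponent is $d/2+\Theta(\min\{d,m\})$, and it tends to $d$ as $m$ grows.

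## 1 Introduction

Meta RL moves much of the cost of learning from the real system to a simulator. The agent solves many related tasks in advance, so that on a new task it only has to choose among prepared behaviors. Ye et al. (2023) analyzed this approach by collecting policies during training and eliminating them during testing.

Ni and Kamgarpour (2026) extended it to tasks with a safety constraint. They cover the task distribution, solve each task in the cover, and deploy mixtures of one stored policy with a common safe policy. Each stored policy costs a run of a constrained RL solver and adds to the test-time sample complexity. For their $d$-dimensional uniform and Gaussian examples, this gives about $\varepsilon^{-d}$ policies and $\varepsilon^{-d-2}$ test episodes.

In that work, mixtures provide safety. They could also interpolate between training tasks, which raises a question: *how many policies must training deliver if the testing phase may mix them freely?*

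Policy libraries have been studied for linearly varying rewards (Alegre et al., 2022) and, through set cover, for zero-shot transfer (Cho et al., 2026). Without constraints, the optimal value is a maximum of smooth functions. Classical polytope approximation then gives $\varepsilon^{-d/2}$ policies (Dudley, 1974; Bronshteyn and Ivanov, 1975). Giesen et al. (2012) give a one-parameter version in optimization.

A constraint breaks this argument. A policy that is optimal for one task can be infeasible, or wasteful, to first order on a neighboring task, and the Lagrange multiplier may vary irregularly. Treating $m$ multipliers as extra parameters only gives $\varepsilon^{-(d+m)/2}$. For one parameter and one constraint, as in the gridworld of Ni and Kamgarpour, that is no improvement on the cover. We determine when the multipliers really increase the exponent.

1. For one constraint, the solutions of $\tilde O(\varepsilon^{-d/2})$ random training tasks suffice (Theorem 4.2). We assume no uniqueness or continuity of optimal policies or multipliers.
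2. This library permits safe adaptation in $\tilde O(\varepsilon^{-d/2-2})$ episodes (Corollary 4.3). Both exponents are optimal (Section 5).
3. From two constraints on, polynomially more policies can be necessary. With sufficiently many constraints, the covering bound is nearly tight (Theorem 5.1).

## 2 Problem Formulation

**Notation:** We write $|\cdot|$ for the Euclidean norm and $[z]_-=\max\{-z,0\}$. Vector inequalities are coordinatewise. The letter $C$ denotes constants that depend only on $d,m,B,\xi$, defined below, and may change from line to line. In $\tilde O$ and $\tilde\Theta$, these quantities and the confidence level are fixed, and powers of $\ln(1/\varepsilon)$ are hidden.

### 2.1 Constrained Markov Decision Processes

A task is a constrained Markov decision process (CMDP)
$$\mathcal M_\theta=(\mathcal S,\mathcal A,\rho_\theta,P_\theta,r_\theta,c_\theta,\gamma),\qquad \theta\in\Theta=[0,1]^d .$$
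The state and action spaces may be continuous. Rewards lie in $[0,1]$ and constraint vectors in $[-1,1]^m$. For a stationary policy $\pi$, we use normalized values
$$V_r^\theta(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r_\theta(s_t,a_t),$$
and define $V_c^\theta(\pi)\in\mathbb R^m$ in the same way.

A *mixture* draws one of finitely many policies at the start of an episode, so its values are the corresponding averages. It is *feasible* if $V_c^\theta\ge0$. Let $v(\theta)$ be the supremum of $V_r^\theta$ over feasible mixtures. A mixture is *$\varepsilon$-optimal* if $V_r^\theta\ge v(\theta)-\varepsilon$.

### 2.2 Constrained Meta Reinforcement Learning

Training and test tasks are drawn independently from a distribution $\mathcal D$ on $\Theta$. *Safe exploration* means that every mixture deployed on the test task is feasible for it.

**Assumption 2.1 (Common safe policy).** A known policy $\pi_s$ has all constraint values at least $\xi\in(0,1]$ on every task.

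This is the simultaneous Slater condition of Ni and Kamgarpour (2026), with the safe policy supplied.

**Assumption 2.2 (Regularity).** There is $B\ge1$ such that $\mathcal D$ has density at most $B$. For every policy, each reward and constraint value is a $C^2$ function of $\theta$ whose gradient and Hessian have norm at most $B$.

The smoothness condition holds when $\rho_\theta,P_\theta$ (in total variation) and $r_\theta,c_\theta$ are uniformly $C^2$, as one sees by differentiating $\rho_\theta(I-\gamma P^\pi_\theta)^{-1}r^\pi_\theta$. It covers affine families such as a gridworld with a varying noise level. Lipschitz dependence would not be enough: the one-state reward $1-\|a-\theta\|_\infty$ requires order $\varepsilon^{-d}$ policies.

We use two standard consequences of Assumption 2.1.

**Duality.** The values of mixtures form a convex set. Hence there is $\lambda_\theta\ge0$ with $\|\lambda_\theta\|_1\le1/\xi$ such that
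$$V_r^\theta(\pi)+\lambda_\theta\cdot V_c^\theta(\pi)\le v(\theta)\quad\text{for every mixture }\pi. \tag{1}$$

**Repair.** Suppose a mixture is $e$-optimal and all its constraint values are at least $-e$. Moving weight $\min\{1,e/\xi\}$ to $\pi_s$ makes it feasible and $(2e/\xi)$-optimal.

**Objective:** A *library* is a finite set $\mathcal L$ of policies. It *$\varepsilon$-serves* $\theta$ if some mixture of $\mathcal L\cup\{\pi_s\}$ is feasible and $\varepsilon$-optimal for $\mathcal M_\theta$. We seek a small library that serves most tasks.

## 3 Algorithm Design

### 3.1 Training Phase

**Definition 3.1 (Solver).** A solver of accuracy $\varepsilon_0$ is a measurable map $x\mapsto\pi_x$ from tasks to policies such that $V_r^x(\pi_x)\ge v(x)-\varepsilon_0$ and $V_c^x(\pi_x)\ge-\varepsilon_0$.

> **Algorithm 1.** Draw $x_1,\dots,x_n\sim\mathcal D$ and return $\mathcal L=\{\pi_{x_1},\dots,\pi_{x_n}\}$.

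The algorithm does not compare tasks or observe their parameters.

### 3.2 Testing Phase

> **Algorithm 2.**
> 1. For $K$ episodes, deploy the mixture with weight $1-\xi/2$ on $\pi_s$ and weight $\xi/(2n)$ on each library policy.
> 2. Estimate each policy's values from the episodes in which it was drawn.
> 3. Return the mixture of largest estimated reward whose estimated constraint values are all at least $\xi\varepsilon/2$. If there is none, return $\pi_s$.

Episodes are truncated after $O((1-\gamma)^{-1}\ln(1/(\xi\varepsilon)))$ steps. Step 3 is a linear program.

## 4 Theoretical Guarantees

**Definition 4.1.** The *library number* $N_\varepsilon(\mathcal D,\delta)$ is the smallest size of a library that $\varepsilon$-serves $\theta\sim\mathcal D$ with probability at least $1-\delta$.

Throughout this section, Assumptions 2.1 and 2.2 hold and $\varepsilon,\delta\in(0,1/2)$.

**Theorem 4.2.** Let $m=1$ and $\Lambda=\delta^{-1}\ln(1/(\varepsilon\delta))$. Run Algorithm 1 with
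$$n=\big\lceil C\,\varepsilon^{-d/2}\Lambda^{7d+2}\big\rceil,\qquad \varepsilon_0\le \varepsilon/(C\Lambda^{14}).$$
With probability at least $1-\delta$ over the training tasks and the test task, the library $\varepsilon$-serves the test task. The serving mixture uses only two trained policies and $\pi_s$. In particular, $N_\varepsilon(\mathcal D,\delta)=\tilde O(\varepsilon^{-d/2})$.

**Corollary 4.3.** Run Algorithm 2 on this library with
$$K=\lceil Cn\varepsilon^{-2}\ln(n/\delta)\rceil=\tilde O(\varepsilon^{-d/2-2}).$$
All $K$ episodes are safe on every task. With probability at least $1-2\delta$, the output is feasible and $3\varepsilon$-optimal.

**Remark 4.4.** Mixing trained policies with each other is essential. If a stored policy may be mixed only with $\pi_s$, as in Ni and Kamgarpour (2026), then order $\varepsilon^{-(d+1)/2}$ policies can be necessary (Appendix C.2).

For comparison, we record what the classical argument gives for any number of constraints.

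**Proposition 4.5.** Some library of size at most $C\varepsilon^{-(d+\min\{d,m\})/2}$ $\varepsilon$-serves every task.

Full proofs are in Appendices A and B.

### 4.1 Proof Sketch of Theorem 4.2

We look for two training tasks at distance about $h\approx\sqrt\varepsilon$ on opposite sides of the test task. Their policies are mixed so that the first-order constraint errors cancel. What remains is their loss in the test task's Lagrangian. Smoothness bounds this loss only by $O(h)$, whereas we need about $h^2$.

If all policies had the same constraint gradient, the losses along a line of tasks would telescope. We therefore group tasks whose solutions have nearly the same constraint slope. The resulting error is proportional to the total variation of the multiplier, on which we have no prior bound. The next lemma resolves this: optimality itself controls the variation, up to a logarithm.

**Lemma 4.6.** Let $u_1<\dots<u_N$, where $N-1\le2^L$ for an integer $L\ge1$. Let $v_i,a_i,b_i,\lambda_i$ be real numbers such that
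$$g_{ij}:=v_j-v_i-(a_i+\lambda_jb_i)(u_j-u_i)\ge0\quad\text{for all }i\ne j.$$
Suppose some $b\neq0$ satisfies $|b_i/b-1|\le\eta:=1/(16L)$ for all $i$, and that $|a_i|,|b\lambda_i|\le S$. Then
$$\sum_{i<N}\frac{g_{i,i+1}+g_{i+1,i}}{u_{i+1}-u_i}\le10S .$$

The required relative accuracy is only logarithmic, so $O(\ln^2(1/h))$ groups suffice. Most test tasks then have nearby training tasks of their own group on both sides.

## 5 Lower Bound

**Theorem 5.1.** Fix $d,m\ge1$. For each sufficiently small $\varepsilon$, there is a family of one-state CMDPs, affine in $\theta$, with the following properties. It satisfies both assumptions with $\mathcal D$ uniform and $B,\xi$ depending only on $d,m$, and
$$N_\varepsilon(\mathcal D,1/2)\ge \varepsilon^{-\kappa}/C .$$
Here $\kappa$ may be either of the following:

1. $\kappa=\dfrac d2+\dfrac1{50}\min\{d,\lfloor m/2\rfloor\}$;
2. $\kappa=d\,\dfrac{\ln(q-1)}{\ln(400(q-1))}$, provided $q=\lfloor m/d\rfloor\ge3$.

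For $m=1$, part 1 matches Theorem 4.2. For $m\ge2$, part 1 and Proposition 4.5 place the excess over $d/2$ between $\min\{d,m\}/150$ and $\min\{d,m\}/2$. Part 2 tends to $d$ as $m\to\infty$.

The difference between one and two constraints is geometric. Among $n$ ordered points in the unit interval, some prefix is separated from the rest by a margin of only $O(1/n)$. In the unit square, we construct $n$ points for which *every* prefix is linearly separated from the rest with margin about $n^{-0.92}$. These points become the multipliers of successive tasks.

The test-time exponent is also optimal.

**Proposition 5.2.** Fix $d$ and $\gamma$. For each sufficiently small $\varepsilon$, there is a family with $m=1$ on which any algorithm needs $\Omega(\varepsilon^{-d/2-2})$ episodes to return an $\varepsilon$-optimal mixture with probability $1/2$. The family satisfies both assumptions with $\mathcal D$ uniform and constants independent of $\varepsilon$.

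Both proofs are in Appendix C.

## 6 Discussion and Conclusion

On smooth task families with one constraint, training needs only about the square root of the $\varepsilon^{-d}$ policies in a cover. A second constraint changes the exponent, and many constraints remove the saving almost entirely.

The exact exponent for a fixed $m\ge2$ remains open. We have not optimized the dependence on $\delta$, $\xi$ or the horizon, which enters through $B$. In particular, we do not know whether $\tilde O(\varepsilon^{-d/2})$ policies can serve *every* task in all dimensions when $m=1$. Finally, Theorem 5.1 concerns agents that mix stored policies. It does not restrict agents that compute new policies at test time.

## A Training Phase

### A.1 Proof of Lemma 4.6

Write $b_i=b(1+e_i)$, so $|e_i|\le\eta$. Put
$$\mu_i=b\lambda_i,\qquad w_i=a_i-(1-e_i)\mu_i .$$
For $i<j$, define
$$p_{ij}=\frac{v_j-v_i}{u_j-u_i}-\mu_i-\mu_j,\qquad T_{ij}=\sum_{l=i}^{j-1}|\mu_{l+1}-\mu_l| .$$
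Let $T=T_{1N}$ and $W=w_N-w_1$, so that $W\le6S$. Substitution gives
$$\frac{g_{ij}}{u_j-u_i}=p_{ij}-w_i-e_i(\mu_j-\mu_i),\qquad
\frac{g_{ji}}{u_j-u_i}=w_j-p_{ij}-e_j(\mu_j-\mu_i). \tag{2}$$
Hence the sum in the lemma is at most $W+2\eta T$. It remains to bound $T$.

**Step 1: A three-point inequality.** Both expressions in (2) are nonnegative, so
$$w_i-\eta T_{ij}\le p_{ij}\le w_j+\eta T_{ij}.$$
In particular, $w_i\le w_j+2\eta T_{ij}$. It follows that for $i<j<k$, each of $p_{ij},p_{jk},p_{ik}$ lies in
$$[\,w_i-2\eta T_{ik},\;w_k+2\eta T_{ik}\,].$$
Set $\alpha=(u_j-u_i)/(u_k-u_i)$. The values $v_i,v_j,v_k$ cancel in $p_{ik}-\alpha p_{ij}-(1-\alpha)p_{jk}$, leaving $\mu_j-(1-\alpha)\mu_i-\alpha\mu_k$. Therefore
$$|\mu_j-(1-\alpha)\mu_i-\alpha\mu_k|\le w_k-w_i+4\eta T_{ik}. \tag{3}$$
The right side is nonnegative for all $i<k$.

**Step 2: Summing over scales.** We pass from second differences to first differences by the classical dyadic argument (cf. Zygmund, 1945). Begin with the indices $\{1,N\}$, along which $\mu$ has variation at most $2S$. In each round, insert a middle index between every two neighboring indices that are not consecutive. All indices are present after $L$ rounds.

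The number $(1-\alpha)\mu_i+\alpha\mu_k$ lies between $\mu_i$ and $\mu_k$. So inserting $j$ raises the variation by at most twice the right side of (3), and one round raises it by at most $2(W+4\eta T)$. Thus
$$T\le2S+2L(W+4\eta T)=2S+2LW+T/2 .$$
This gives $T\le4S+4LW$, and so $W+2\eta T\le\frac32W+\frac12S\le10S$. ∎

### A.2 Proof of Theorem 4.2

We prove the theorem with failure probability $4\delta$, which changes only $C$. Let $Q\ge2$ be an integer, chosen in Step 6. Set $h=1/Q$, $L=\lceil\log_2Q\rceil$ and $\eta=1/(16L)$, and suppose $\varepsilon_0\le h^2$. To make $\lambda_\theta$ measurable, take the least multiplier satisfying (1).

**Step 1: Linearization.** Let $t_x$ and $s_x$ be the gradients of $\theta\mapsto V_r^\theta(\pi_x)$ and $\theta\mapsto V_c^\theta(\pi_x)$ at $\theta=x$. Taylor's theorem gives
$$\begin{aligned}
V_r^\theta(\pi_x)&\ge v(x)+t_x\cdot(\theta-x)-h^2-B|\theta-x|^2,\\
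V_c^\theta(\pi_x)&\ge s_x\cdot(\theta-x)-h^2-B|\theta-x|^2 .
\end{aligned}\tag{4}$$
With $A=(1+1/\xi)(1+B)$, define
$$G(x,\theta)=v(\theta)-v(x)-(t_x+\lambda_\theta s_x)\cdot(\theta-x)+A|\theta-x|^2 .$$
By (1) and (4), $G(x,\theta)\ge0$ whenever $|\theta-x|\ge h$.

**Step 2: Groups.** The tasks with $\|s_x\|_\infty\le h$ form a group $E_0$, to which we assign axis $1$. Group all other tasks according to:

- the first coordinate $k$ attaining $\|s_x\|_\infty$, called the axis of the group;
- the sign of $s_{x,k}$;
- the integer $j\ge0$ with $h(1+\eta/4)^j<|s_{x,k}|\le h(1+\eta/4)^{j+1}$.

There are $J\le CL^2$ groups. Call a vector $z$ *admissible* for axis $k$ if $|z_k|\ge2dh/\eta$ and $|z_l|\le h$ for all $l\ne k$.

For a group $E\neq E_0$, let $\sigma=\pm h(1+\eta/4)^j$, with the sign of the group. For admissible $z$, the coordinates other than $k$ contribute at most $(\eta/2)|s_{x,k}z_k|$ to $s_x\cdot z$. Hence
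$$\Big|\frac{s_x\cdot z}{\sigma z_k}-1\Big|\le\eta\qquad(x\in E). \tag{5}$$

**Step 3: The average loss is of second order.** We claim that for every group $E$ and every $z$ admissible for its axis,
$$\int\mathbf 1[\theta\in E,\ \theta+z\in E]\;G(\theta+z,\theta)\,d\theta\le C|z|^2 . \tag{6}$$
Fix $\theta_0\in\Theta$ with $\theta_0-z\notin\Theta$. List, in order, the points $\theta_i=\theta_0+u_iz$ of $E$ with integers $u_i\ge0$. There are at most $Q+1$ of them. Put
$$v_i=v(\theta_i)+Au_i^2|z|^2,\quad a_i=t_{\theta_i}\cdot z+2Au_i|z|^2,\quad b_i=s_{\theta_i}\cdot z,\quad\lambda_i=\lambda_{\theta_i}.$$
Then $g_{ij}=G(\theta_i,\theta_j)\ge0$. Since $u_i|z|\le\sqrt d$, we also have $|a_i|\le C|z|$.

If $E\ne E_0$, then by (5), Lemma 4.6 applies with $b=\sigma z_k$ and $S=C|z|$. If $E=E_0$, the $i$th term of the lemma's sum equals
$$a_{i+1}-a_i+\lambda_ib_{i+1}-\lambda_{i+1}b_i\le a_{i+1}-a_i+Ch|z|,$$
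and there are at most $Q$ terms. In both cases the sum is at most $C|z|$.

Keep only the terms with $u_{i+1}-u_i=1$ and integrate over $\theta_0$. The possible starting points have volume at most $\|z\|_1$, and their progressions partition $\Theta$. This proves (6).

**Step 4: Neighbors on both sides.** Partition $\Theta$ into cubes of side $h$. A *cell* is the intersection of a cube with a group. It is *heavy* if its $\mathcal D$-mass is at least $\delta h^d/J$. The other cells have total mass at most $\delta$.

Let $k_0=32dL+1$ and $k_1=\lceil4BJk_0/\delta\rceil\le CL^3/\delta$. Step 6 ensures $k_1\le Q$. A *forward neighbor* of a heavy cell is a heavy cell of the same group whose cube is shifted forward along the group's axis by between $k_0$ and $k_1$ positions. Define backward neighbors symmetrically. The difference between a point of a cell and a point of its neighbor is admissible.

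Fix a group and $k_1$ consecutive cubes along its axis. Within them, two heavy cells without forward neighbors are fewer than $k_0$ positions apart, so there are at most $k_0$ such cells. Hence, for each group and direction, at most a fraction $2k_0/k_1$ of the cubes contain a heavy cell lacking a neighbor. All these cells have total mass at most $4BJk_0/k_1\le\delta$.

For each remaining heavy cell, fix one neighbor in each direction. Given the test task $\theta$, let $x^+$ and $x^-$ be the first training tasks that fall in the two neighbors of its cell. If
$$n\ge JQ^d\,\delta^{-1}\ln(2/\delta), \tag{7}$$
both neighbors are hit except with probability $\delta$. Altogether, $x^+$ and $x^-$ are defined with probability at least $1-3\delta$.

Conditional on $\theta$ and on being defined, each $x^\pm$ has density at most $BJ/(\delta h^d)$. For each group, the vector $z=x^\pm-\theta$ lies in a fixed set of admissible vectors that has volume at most $Ck_1h^d$ and on which $|z|\le Ck_1h$. Integrating (6) over $z$ and summing over the groups gives
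$$\mathbb E\big[G(x^\pm,\theta)\,\mathbf 1[x^\pm\text{ is defined}]\big]\le CJ^2k_1^3h^2/\delta .$$
By Markov's inequality, with total probability at least $1-4\delta$, both tasks are defined and
$$G(x^+,\theta)+G(x^-,\theta)\le CL^{13}h^2/\delta^5 . \tag{8}$$

**Step 5: Mixing.** If $\theta\notin E_0$, then (5) shows that the two numbers $s_{x^\pm}\cdot(\theta-x^\pm)$ have opposite signs. Choose weights $\omega_\pm$ that make their weighted average $\beta$ zero. If $\theta\in E_0$, choose equal weights, which gives $|\beta|\le Ck_1h^2$.

By (4), the mixture of $\pi_{x^+}$ and $\pi_{x^-}$ with these weights satisfies
$$V_c^\theta\ge\beta-Ck_1^2h^2,\qquad
V_r^\theta\ge v(\theta)-\sum_\pm\omega_\pm G(x^\pm,\theta)-\lambda_\theta\beta-Ck_1^2h^2 .$$
By (8), repair makes it feasible and $(CL^{13}h^2/\delta^5)$-optimal.

**Step 6: Choice of parameters.** Take $Q=\lceil C_1\varepsilon^{-1/2}\Lambda^7\rceil$. Then $L\le C(1+\ln C_1)\ln(1/(\varepsilon\delta))$. For a large enough constant $C_1$, we have $k_1\le Q$ and the error in Step 5 is at most $\varepsilon$. The values of $n$ and $\varepsilon_0$ in the theorem then satisfy (7) and $\varepsilon_0\le h^2$. Averaging over the training sample gives the bound on $N_\varepsilon(\mathcal D,\delta)$. ∎

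### A.3 Proof of Proposition 4.5

It suffices to serve every task with error $C\varepsilon$.

Smoothness and repair show that $v$ is $C$-Lipschitz. Take a feasible $\varepsilon$-optimal mixture at each point of an $\varepsilon$-grid. By Carathéodory's theorem, each needs at most $m+2$ policies. After repair, these $C\varepsilon^{-d}$ policies serve all tasks.

For the other bound, we use Dudley's argument in the coordinates of Minty (1962). For $p=(\theta,\lambda)\in\Theta\times[0,2/\xi]^m$, let
$$\phi_\pi(p)=V_r^\theta(\pi)+\lambda\cdot V_c^\theta(\pi),\qquad F(p)=\sup_\pi\phi_\pi(p)\ge v(\theta).$$
Let the constant $A'\ge1$ bound the gradients and Hessians of all $\phi_\pi$. Choose an $\varepsilon$-maximizer $\pi_p$ at each $p$, and put $y_p=\nabla\phi_{\pi_p}(p)$.

Partition the bounded range of $y_p+3A'p$ into $C\varepsilon^{-(d+m)/2}$ sets of diameter at most $\sqrt\varepsilon$, and store one policy $\pi_p$ for each set. If $p$ and $p'$ correspond to the same set and $\Delta=p'-p$, then
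$$\begin{aligned}
[F(p')-\phi_{\pi_p}(p')]+[F(p)-\phi_{\pi_{p'}}(p)]
&\le2\varepsilon+(y_{p'}-y_p)\cdot\Delta+2A'|\Delta|^2\\
&\le2\varepsilon+\sqrt\varepsilon\,|\Delta|-A'|\Delta|^2\le3\varepsilon .
\end{aligned}$$
Both brackets are nonnegative, so the library contains a $3\varepsilon$-maximizer at every point.

Fix $\theta$. By the minimax theorem, some library mixture satisfies $V_r^\theta-2\nu/\xi\ge v(\theta)-3\varepsilon$, where $\nu=\sum_j[V_{c,j}^\theta]_-$. By (1), $V_r^\theta\le v(\theta)+\nu/\xi$. Hence $\nu\le3\xi\varepsilon$, and repair completes the proof. ∎

## B Proof of Corollary 4.3

The deployed mixture has constraint value at least $(1-\xi/2)\xi-\xi/2\ge0$ on every task.

Choose the truncation so that its bias is at most $\xi\varepsilon/4$. Apply a Chernoff bound to the number of draws of each policy and Hoeffding's inequality to its returns. With probability at least $1-\delta$, all estimates are accurate to within $\xi\varepsilon/2$. On this event the output is feasible.

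Suppose also that the library serves the test task. Moving weight $\varepsilon$ from the serving mixture to $\pi_s$ gives a $2\varepsilon$-optimal mixture with constraint value at least $\xi\varepsilon$. This mixture is a candidate in Step 3 of Algorithm 2. The output is therefore $(2+\xi)\varepsilon$-optimal. ∎

## C Proofs of the Lower Bounds

### C.1 Ladders

An *$(n,g)$-ladder* in a box of $\mathbb R^q$ consists of points $P_1,\dots,P_n$ in the box and affine functions $f_1,\dots,f_n$ with $\|\nabla f_i\|_1\le1$ such that
$$f_i(P_i)=0,\qquad f_i(P_j)\ge g\ \ (j>i),\qquad f_i(P_j)\le-g\ \ (j<i).$$

**Lemma C.1.** For every $k\ge0$, the unit square contains a $(180^k,\,120^{-k}/2)$-ladder.

*Proof.* Call a ladder *monotone* if each $f_i$ has nonnegative gradient, is at most $-g$ at the lower corner of the box, and is at least $g$ at its upper corner.

Two monotone ladders of margin $g$ can be *chained*: translate the second so that its lower corner is the upper corner of the first. The concatenation is a monotone ladder of margin $g$ in the bounding box, whose side lengths are the sums of the original ones.

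For $k=0$, take $P_1=(1/2,1/2)$ and $f_1(x,y)=(x+y-1)/2$.

Given a monotone $(n,g)$-ladder in the unit square, chain 90 copies of it. The points lie in $[0,90]^2$ and satisfy $|x-y|\le1$. Apply the map
$$\Phi(x,y)=\big(\tfrac{10}9x,\ 10(y-x)\big)$$
to the points, and replace each $f_i$ by $f_i\circ\Phi^{-1}$. The values $f_i(P_j)$ are unchanged, and the points now lie in $[0,100]\times[-10,10]$.

A gradient $(\alpha,\beta)$ becomes $(0.9(\alpha+\beta),\,0.1\beta)$, which is nonnegative and has $\ell_1$-norm at most one. The corner conditions hold because $(0,-10)\le\Phi(0,0)$ and $\Phi(90,90)\le(100,10)$.

We thus have a monotone $(90n,g)$-ladder in a $100\times20$ box. Exchanging the coordinates gives one in a $20\times100$ box. Chaining the two gives a monotone $(180n,g)$-ladder in a $120\times120$ square. Rescaling to the unit square divides the margin by 120. ∎

The next construction uses the translations and dilations of the Heisenberg group. Antonelli and Young (2024) study related fractal curves in that group.

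**Lemma C.2.** For $q\ge3$ and $k\ge0$, the cube $[0,1]^q$ contains a $((q-1)^k,\,400^{-k}/12)$-ladder.

*Proof.* We construct points $(X_i,y_i)\in\mathbb R^{q-1}\times\mathbb R$ and functions
$$f_i(X,y)=y-y_i+\sigma_i\cdot(X-X_i)$$
with $\|X_i\|_\infty\le2$, $|y_i|\le1$, $\|\sigma_i\|_1\le2$ and margin $400^{-k}$. For $k=0$, take a single point with all data zero.

Let $\tau=1/20$. For $a\in\{1,\dots,q-1\}$, let $\mathbf e_a$ be the $a$th unit vector and let $Z_a$ have coordinates $Z_a(l)=\operatorname{sign}(a-l)$. The next level is indexed by the pairs $(a,i)$ in lexicographic order:
$$X_{a,i}=Z_a+\tau X_i,\qquad \sigma_{a,i}=\mathbf e_a+\tau\sigma_i,\qquad y_{a,i}=-\tau X_i(a)+\tau^2y_i .$$
The three norm bounds are preserved. Substitution gives $f_{a,i}(P_{a,j})=\tau^2f_i(P_j)$. For $b\ne a$, it gives
$$|f_{a,i}(P_{b,j})-\operatorname{sign}(b-a)|\le(4\tau+2\tau^2)+4\tau+8\tau<0.9 .$$
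So the margin shrinks by a factor of at most 400. Finally, map $[-2,2]^q$ onto the unit cube and divide the functions by 12. ∎

### C.2 Proof of Theorem 5.1

**Construction.** Take an $(n,g)$-ladder in $[0,1]^q$ and an integer $p$ with $0\le p\le d$ and $pq\le m$. Write $f_i(\lambda)=\alpha_i+\beta_i\cdot\lambda$. Since $f_i(P_i)=0$, we have $|\alpha_i|\le1$. Let $i(u)=\max\{1,\lceil nu\rceil\}$ and $\zeta=1/(4d)$.

There is a single state. The policy $\pi_s$ plays a safe action with reward $0$ and all constraint values equal to $\xi=1/(4m)$. The other actions are the points $x\in[0,1]^d$, with reward
$$r_\theta(x)=\frac12-\zeta\sum_{l\le p}(\theta_l-x_l)\,\alpha_{i(x_l)}+\zeta\sum_{l>p}(2x_l\theta_l-x_l^2).$$
For each $l\le p$, a separate block of $q$ constraints takes the value $-\zeta(\theta_l-x_l)\beta_{i(x_l)}$. Any remaining constraints equal $\xi$. All data are affine in $\theta$, with bounded slopes, and lie in the required ranges.

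**Lagrangian gaps.** The action $x=\theta$ is feasible and has reward $v_0=\frac12+\zeta\sum_{l>p}\theta_l^2$. Let $\lambda$ equal $P_{i(\theta_l)}$ on block $l$ and zero elsewhere. Then
$$\Gamma_\theta(x):=v_0-r_\theta(x)-\lambda\cdot c_\theta(x)
=\zeta\sum_{l\le p}(\theta_l-x_l)f_{i(x_l)}(P_{i(\theta_l)})+\zeta\sum_{l>p}(\theta_l-x_l)^2 .$$
Every term is nonnegative by the ladder property. The safe action has gap at least $1/4$. Hence $v(\theta)=v_0$.

**Counting.** Suppose $\varepsilon<1/4$ and $3\varepsilon\le\zeta g/n$. A feasible $\varepsilon$-optimal mixture has expected gap at most $\varepsilon$. So does one of its components, and this component is not $\pi_s$. Assign $\theta$ to that library policy.

By Markov's inequality, the policy puts mass at least $2/3$ on actions with $\Gamma_\theta(x)\le3\varepsilon$. Such actions satisfy
$$|x_l-\theta_l|\le1/n\quad(l\le p),\qquad |x_l-\theta_l|\le\sqrt{3\varepsilon/\zeta}\quad(l>p).$$
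Any two tasks assigned to the same policy share such an action. Each policy therefore receives tasks of volume at most $Cn^{-p}\varepsilon^{(d-p)/2}$, and
$$N_\varepsilon(\mathcal D,1/2)\ge n^p\varepsilon^{-(d-p)/2}/C .$$

Both lemmas provide ladders with $n=a^k$ and $g=g_0b^{-k}$. The largest $k$ with $3\varepsilon\le\zeta g/n$ gives $n\ge\varepsilon^{-\ln a/\ln(ab)}/C$. For part 1, use Lemma C.1 with $p=\min\{d,\lfloor m/2\rfloor\}$, noting that $\ln180/\ln21600>0.52$. For part 2, use Lemma C.2 with $p=d$. ∎

**Proof of Remark 4.4.** Keep the same actions, take $m=1$, and set
$$r_\theta(x)=\tfrac12+\zeta x_1+\zeta\sum_{l>1}(2x_l\theta_l-x_l^2),\qquad c_\theta(x)=\zeta(\theta_1-x_1).$$
With $\lambda=1$, action $x$ has gap $\zeta\sum_{l>1}(\theta_l-x_l)^2$, and the safe action has gap at least $1/4$.

A feasible $\varepsilon$-optimal mixture of a stored policy $\pi$ with $\pi_s$ has both its gap and its constraint value in $[0,\varepsilon]$. Its weight on $\pi_s$ is therefore at most $4\varepsilon$, which forces $|\theta_1-\mathbb E_\pi x_1|\le C\varepsilon$. As above, each other coordinate of $\theta$ is confined to an interval of length $C\sqrt\varepsilon$. So each stored policy serves volume at most $C\varepsilon^{(d+1)/2}$. ∎

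### C.3 Proof of Proposition 5.2

We use the standard bump construction for continuum-armed bandits (Kleinberg, 2004). Constants here may also depend on $\gamma$.

Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\psi(0)=1$. From an initial state of reward zero, action $x\in[0,1]^d$ leads to an absorbing state of reward one with probability
$$\tfrac12+(4\varepsilon/\gamma)\,\psi\big((x-\theta)/\sqrt\varepsilon\big).$$
Otherwise it leads to an absorbing state of reward zero. Set $c\equiv1$. The first two derivatives of all values are bounded independently of $\varepsilon$.

An $\varepsilon$-optimal mixture must put mass at least $3/4$ within distance $\sqrt\varepsilon$ of $\theta$. A fixed output therefore succeeds on a set of tasks of volume $O(\varepsilon^{d/2})$.

Let $\mathbb P_0$ be the law of the interaction when both absorbing states always have probability $1/2$. An episode contributes $O(\varepsilon^2)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ if its first action is within $\sqrt\varepsilon$ of $\theta$, and nothing otherwise. After $K$ episodes, the divergence averaged over $\theta$ is $O(K\varepsilon^{2+d/2})$. By Pinsker's and Jensen's inequalities, the success probability is
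$$O\big(\varepsilon^{d/2}+\sqrt{K\varepsilon^{2+d/2}}\big).$$
This reaches $1/2$ only if $K=\Omega(\varepsilon^{-d/2-2})$. ∎
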